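# Depth and breakdown point of Tukey's halfspace median under the best dimension reduction

Claude

*Autonomous unpublished manuscript*

## Summary

The finite sample breakdown point (FSBP) of Tukey's halfspace median is governed by the maximal depth of projections of the data. We ask how large depth and FSBP can be made by a well chosen linear map from $\mathbb R^d$ onto $\mathbb R^p$, when nothing is assumed about the data. For every fixed $p\ge2$, the maximal depth in the best projection is, in the worst case, $1/2-d^{-p/(2p-2)+o(1)}$ as $d\to\infty$. For every fixed $p\ge3$, the corresponding FSBP is $1/3-d^{-p/(2p-2)+o(1)}$, the map being chosen from the uncontaminated data. Our upper and lower bounds differ only by a power of $\log d$. If $q\le d$ data sets must share both the projection and the deep point, the depth deficit is $(q/d)^{p/(2p-2)}$, again up to such a factor. This is a center transversal theorem with the exact exponent in every fixed codimension. The existence proof rests on a quantitative Borsuk–Ulam theorem, which we obtain from Morse theory.

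## 1 Introduction

The univariate median has depth at least $1/2$ in every sample, and this is the source of its robustness. The halfspace median of Tukey (1975) has no such guarantee. In $\mathbb R^p$ its depth may be as low as $1/(p+1)$ (Rado, 1946). Its breakdown point tends to $1/3$ for samples from absolutely continuous centrally symmetric laws, but the general guarantee is only $1/(p+1)$ (Donoho and Gasko, 1992).

Liu, Zuo and Wang (2016) traced this dimension effect to projections. For data in general position they expressed the FSBP as $\lambda/(1+\lambda)$, where $\lambda$ is the smallest maximal depth among the projections of the data onto hyperplanes. In their formula the contaminator chooses the projection. In practice the statistician often chooses one first, since data in $\mathbb R^d$ are reduced to a few coordinates before depth is computed. How close to the symmetric values $1/2$ and $1/3$ can this first choice bring an arbitrary data set?

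For depth, this is the problem of finding a deepest flat of codimension $p$, posed by Bukh, Matoušek and Nivasch (2010). They proved that depth $1/2-1/(4d-2)$ is attainable when $p=2$. They also suggested a general formula, later stated as a conjecture (Bukh and Nivasch, 2012), which would give a deficit of order $1/d$ for every fixed $p$. Magazinov and Pór (2018) improved Rado's bound to $1/(p+1)+1/(3(p+1)^3)$ for $2\le p<d$. The theorem of Klartag (2010) on nearly radial marginals, proved with random projections, implies that the deficit tends to zero when $p$ is fixed.

For $q$ data sets and $d\ge p+q-1$, the center transversal theorem gives a projection with a common point of depth $1/(p+1)$ (Živaljević and Vrećica, 1990; Dol'nikov, 1992). Blagojević, Karasev and Magazinov (2018) surpassed this value for larger $d$. None of these results identifies the rate of approach to $1/2$ for any $p\ge3$.

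We determine this rate up to logarithmic factors. Put
$$\alpha=\frac{p}{2p-2}=\frac12+\frac1{2(p-1)}.$$
Theorem 1 states that any $q$ data sets in $\mathbb R^d$ have a projection onto $\mathbb R^p$, $2\le p\le d$, with a common point of depth at least
$$\frac12-Cp^3(\log d)^5\,(q/d)^{\alpha}.$$
Theorem 2 shows that, for fixed $p$ and $q\le d$, only the constant and the logarithmic factor can be improved. Theorem 3 shows that the same exponent governs the FSBP for fixed $p\ge3$. For $p=3,4,5$ the exponents are $3/4$, $2/3$ and $5/8$.

The main difficulty is that $\alpha>1/2$. A Gaussian random projection turns $d$ orthonormal points into $d$ independent normal points, whose halfspace frequencies fluctuate at the order $d^{-1/2}$. We have to cancel these fluctuations in all directions at once, and there are two obstacles.

First, the Borsuk–Ulam theorem lets us impose about $d$ equations, while there are infinitely many directions. We replace the equations by a potential function whose Hessian has few nonnegative eigenvalues. Second, a topological argument may return a degenerate projection, with much of the data close to a hyperplane. We therefore balance a whole binary tree of nearby projections together. This costs only logarithmic factors, and one member of the tree is always nondegenerate.

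Several ingredients have precedents.

- The exponent $\alpha$ is that of the normalized discrepancy of halfspaces in dimension $p-1$ (Alexander, 1990; Matoušek, 1995). There the sign of each point is chosen freely, whereas here only a linear map is available.
- Bounding cohomology through Morse indices is the method of Andreotti and Frankel (1959). Regularized maxima serve as discrepancy potentials in Pesenti and Vladu (2023). Borsuk–Ulam indices of sign matrices are studied by Frick, Hosseini and Vasileuski (2026).
- Klartag (2010) already used isotropic position on the sphere to study marginals.
- Our lower bound adapts the test function method of Roth (1954), with nearly orthogonal ridge functions like those of Siegel and Xu (2024).

We close with the definitions. A *data set* is a nonempty finite multiset, identified with its empirical measure. For a probability measure $\mu$ on $\mathbb R^p$, let
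$$D(x,\mu)=\inf_{\theta\in\mathcal S^{p-1}}\mu\{y:\theta^\top y\le\theta^\top x\},\qquad \lambda^*(\mu)=\sup_xD(x,\mu),$$
where $\mathcal S^{p-1}$ is the unit sphere. Tukey's median $T^*(\mathcal X)$ is the centroid of the convex set of deepest points of $\mathcal X$. If $\mathcal X$ has $n$ points, the FSBP is
$$\varepsilon(T^*,\mathcal X)=\min\Big\{\frac m{n+m}:\ \sup_{\mathcal Y^m}|T^*(\mathcal X\cup\mathcal Y^m)|=\infty\Big\},$$
where $\mathcal Y^m$ ranges over data sets of size $m$. Points of $\mathbb R^d$ are in *general position* if no hyperplane contains more than $d$ of them.

A *projection* is a linear surjection. By affine invariance we may take its rows to be orthonormal whenever convenient. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ denote positive constants depending only on $p$. Their values may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm.

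Section 2 proves three lemmas needed for the existence theorem. Section 3 contains the main results, and Section 4 gives concluding remarks.

## 2 Three preliminary lemmas

All the topology that we need is in the first lemma.

**Lemma 1.** Let $\Omega\subset\mathbb R^M$ be bounded, open and symmetric, with $0\in\Omega$. Let $\Psi:\Omega\to\mathbb R$ be smooth and even, and let it tend to $-\infty$ at $\partial\Omega$. Suppose that at every point the Hessian of $\Psi$ has fewer than $N$ nonnegative eigenvalues. Then for every odd continuous map $\sigma:\mathcal S^N\to\Omega$ there is a $t$ with $\Psi(\sigma(t))\le\Psi(0)$.

**Proof.** Suppose not. By Sard's theorem there is a regular value $a$ with $\Psi(0)<a<\min_t\Psi(\sigma(t))$. The set $\{\Psi\ge a\}$ is compact and misses $0$. Its quotient $Z$ by $x\mapsto-x$ is therefore a compact manifold with boundary.

Make $\Psi$ a Morse function on $Z$ by a $C^2$-small perturbation supported away from $\partial Z$. The hypothesis on the Hessian is an open condition, so it persists for the lift of the perturbed function. Thus every critical point of $-\Psi$ has index less than $N$, and $\partial Z$ is the top level of $-\Psi$. By Morse theory (Milnor, 1963, §3), $Z$ is homotopy equivalent to a CW complex of dimension less than $N$. Hence $H^N(Z;\mathbb Z_2)=0$.

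On the other hand, $\sigma$ induces a map $\mathbb{RP}^N\to Z$. It pulls the class $w\in H^1(Z;\mathbb Z_2)$ of the double cover back to the generator of $H^1(\mathbb{RP}^N;\mathbb Z_2)$. So $w^N\ne0$, a contradiction. $\square$

Let $p\ge2$, and let $\Theta\subset\mathcal S^{p-1}$ be finite. Denote by $\mathcal K\subset\mathbb R^\Theta$ the convex hull of the sign vectors $(\operatorname{sgn}\theta^\top y)_{\theta\in\Theta}$, where $y$ ranges over the points orthogonal to no $\theta\in\Theta$. This set is symmetric. For a finite index set $\mathcal B$ and $q\ge1$, put
$$\mathcal K_q=\Big\{(f_b)_{b\in\mathcal B}:\ f_b\in w_b\mathcal K\text{ for some }w_b\in[0,1]\text{ with }\sum_bw_b\le q\Big\}.$$

The next lemma is the quantitative Borsuk–Ulam theorem. The number of coordinates enters it only through a logarithm.

**Lemma 2.** Let $N\ge1$ and $\delta>0$. Let $e:\mathcal S^N\to\mathbb R^{\mathcal B\times\Theta}$ be odd and continuous, and suppose that each $e(t)$ is within $\delta$ of $\mathcal K_q$ in the maximum norm. Then for some $t$,
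$$\|e(t)\|_\infty\le2\delta+Cp\log(2|\mathcal B||\Theta|)\,(q/N)^\alpha .$$

**Proof.** Let $A_0$ be the matrix whose columns are the distinct sign vectors. They correspond to the cells of a central hyperplane arrangement, so there are at most $2|\Theta|^{p-1}$ of them. Let $A$ be block diagonal, with one copy of $A_0$ for each $b\in\mathcal B$, and let $M$ be its number of columns. Then $\mathcal K_q=AW$, where
$$W=\{\sigma\in\mathbb R^M:\ \|\sigma_b\|_1\le1\text{ for each block }b,\ \ \|\sigma\|_1\le q\}.$$
Since $W$ is convex, a partition of unity gives a continuous map $\sigma:\mathcal S^N\to W$ with $\|A\sigma(t)-e(t)\|_\infty\le2\delta$. Replacing $\sigma(t)$ by $(\sigma(t)-\sigma(-t))/2$, we may assume that it is odd.

*(a) The potential.* For $\sigma\in\mathbb R^M$ put $\pi_i=(\sigma_i^2+M^{-2})^{1/2}$. Let $\pi(b)$ be the sum of the $\pi_i$ over block $b$, and let $\bar\pi=q^{-1}\sum_i\pi_i$. These are smooth, even and convex functions of $\sigma$. On $W$ we have $\pi(b)\le2$ and $\bar\pi\le2$. Let
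$$\Omega=\{\sigma:\ \bar\pi<3\text{ and }\pi(b)<3\text{ for all }b\}.$$

Fix a smooth, convex, nondecreasing function $\beta$ on $(-\infty,3)$ that vanishes on $(-\infty,2]$ and tends to $\infty$ at $3$. Define $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''(x)=(x^2+M^{-2})^{-1/2}$. Since $\rho'(x)=\operatorname{arsinh}(Mx)$, we have $0\le\rho(x)\le|x|\log(3M)$ for $|x|\le1$. For $\tau>0$, set
$$\Psi(\sigma)=\tau\log\sum_r2\cosh\frac{(A\sigma)_r}{\tau}-\frac\tau q\sum_i\rho(\sigma_i)-\sum_b\beta(\pi(b))-\beta(\bar\pi),$$
where $r$ runs over the rows of $A$. This function is smooth and even on $\Omega$, and it tends to $-\infty$ at $\partial\Omega$. Moreover,
$$\Psi(0)=\tau\log(2|\mathcal B||\Theta|),\qquad \Psi(\sigma)\ge\|A\sigma\|_\infty-\tau\log(3M)\quad\text{for }\sigma\in W.\tag{1}$$

Fix $\sigma\in\Omega$. Let $Q$ be the diagonal matrix of trace one with entries proportional to $\cosh((A\sigma)_r/\tau)$, and let $\Lambda=\operatorname{diag}(\pi_i)$. The functions $\beta(\pi(b))$ and $\beta(\bar\pi)$ are convex, so
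$$\nabla^2\Psi(\sigma)\preceq\tau^{-1}A^\top QA-\frac\tau q\Lambda^{-1}.$$
Hence the number of nonnegative eigenvalues of $\nabla^2\Psi(\sigma)$ is at most the number of singular values of $Q^{1/2}A\Lambda^{1/2}$ that are at least $\tau/\sqrt q$.

*(b) Counting singular values.* Put $s=p-1$. Choose coordinates in which no $\theta\in\Theta$ has last coordinate zero, and represent each column of $A_0$ by a point $y=(y',y_p)$. Up to an overall sign, each row of $A_0$ records membership in a set $\{y:y_p+u^\top y'>0\}$ with $u\in\mathbb R^s$. These sets form a class of VC dimension at most $s$ (Wenocur and Dudley, 1981).

We use the theorem of Haussler (1995). For any probability measure and $0<\gamma\le1$, a class of VC dimension at most $s$ has a subfamily of at most $\mathrm e(s+1)(2\mathrm e/\gamma)^s\le(30/\gamma)^s$ sets such that each member of the class differs from one of them by measure at most $\gamma$.

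Let $\kappa>0$. In a block with $\pi(b)\le\kappa$, replace every row by zero. In any other block, apply Haussler's theorem with the weights $\pi_i/\pi(b)$ and $\gamma=\kappa/\pi(b)$, and replace each row by its approximant, with the appropriate sign. The new block has rank at most
$$(30\pi(b)/\kappa)^s\le\tfrac13\pi(b)(90/\kappa)^s.$$
The resulting matrix $A'$ therefore satisfies
$$\operatorname{rank}A'\le q(90/\kappa)^s,\qquad \|Q^{1/2}(A-A')\Lambda^{1/2}\|_{\rm HS}^2\le4\kappa.$$
By the Eckart–Young theorem, the number of singular values in question is at most
$$q(90/\kappa)^s+4\kappa q/\tau^2.$$

Take $\kappa=90(3q/N)^{1/s}$ and $\tau^2=12\kappa q/N$. The count is then at most $2N/3$ at every point of $\Omega$, and $\tau\le57(q/N)^\alpha$. By Lemma 1 and (1), some $t$ satisfies
$$\|A\sigma(t)\|_\infty\le\tau\log(3M)+\tau\log(2|\mathcal B||\Theta|).$$
Since $M\le2|\mathcal B||\Theta|^{p-1}$, the lemma follows. $\square$

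Lemma 2 requires continuity, so it will be applied to smoothed halfspace counts. Smoothing is harmless when few projected points lie close to any one hyperplane through the center. The next lemma provides a tree of projections in which some member always has this property.

Let $z_i$, $i\in I$, be finitely many unit vectors in $\mathbb R^{d+1}$, and let $P$ be the uniform probability on $I$. Assume that
$$\frac{d+1}{|I|}\sum_{i\in I}z_iz_i^\top=\mathrm{Id}.\tag{2}$$

We use the geometric Brascamp–Lieb inequality of Ball and Barthe (see Bennett et al., 2008). If linear maps $B_i$ between Euclidean spaces satisfy $B_iB_i^*=\mathrm{Id}$ and $\sum c_iB_i^*B_i=\mathrm{Id}$ with $c_i>0$, then $\int\prod(f_i\circ B_i)^{c_i}\le\prod(\int f_i)^{c_i}$ for all integrable $f_i\ge0$.

Apply this on the space of $k\times(d+1)$ matrices, with $B_i\Gamma=\Gamma z_i$, $c_i=(d+1)/|I|$, and $f_i$ equal to $\exp(\phi)$ times the standard normal density. For a standard Gaussian matrix $\Gamma$ and a bounded measurable $\phi$ on $\mathbb R^k$, it gives
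$$\mathbb E\exp\Big(\frac{d+1}{|I|}\sum_i\phi(\Gamma z_i)\Big)\le\big(\mathbb E\exp\phi(Z)\big)^{d+1},\qquad Z\sim\mathcal N(0,\mathrm{Id}_k).\tag{3}$$

Let $L=\lceil\log_2d\rceil$, and let $\mathcal V$ be the tree of binary words of length at most $L$. Then $d\le|\mathcal V|\le4d$. Write $|v|$ for the length of $v$ and $v^-$ for its parent. Put $\eta=d^{-6}$ and $\zeta=\eta^{L+1}$.

**Lemma 3.** There are absolute constants $c_0\in(0,1)$ and $d_0$ with the following property. Suppose that $d\ge d_0$, that (2) holds, and that $N=\lfloor c_0d/(p\log^2d)\rfloor\ge1$. Then there are linear maps $F_v:\mathbb R^{N+1}\to\mathbb R^{p\times(d+1)}$, $v\in\mathcal V$, such that for every $t\in\mathcal S^N$:

(i) $\|F_v(t)\|\le2d^2$ for all $v$, and $\|F_v(t)-F_{v^-}(t)\|\le d^2\eta^{|v|}$ for all $v$ other than the root;

(ii) there are sets $R_v\subset I$, depending on $t$, at least one of them empty, with
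$$\sum_vP(R_v)\le1,\qquad P\big(S_v(t,\theta)\setminus R_v\big)\le\frac1N\quad\text{for all }v\in\mathcal V,\ \theta\in\mathcal S^{p-1}.$$
Here $S_v(t,\theta)=\{i:|\theta^\top F_v(t)z_i|\le d^{-3}\eta^{|v|}\}$.

**Proof.** Take independent standard Gaussian $p\times(d+1)$ matrices $G_{v,k}$, and set
$$G_v(t)=\sum_{k=0}^Nt_kG_{v,k},\qquad F_v(t)=\sum_{u\text{ a prefix of }v}\eta^{|u|}G_u(t).$$
The prefixes include the empty word and $v$ itself. The sum of the squares of all Gaussian entries has mean $|\mathcal V|(N+1)p(d+1)\le8d^3$. With probability at least $1-8/d$ it is at most $d^4$. In that case $\|G_v(t)\|\le d^2|t|$ for all $v$ and $t$, which gives (i).

We claim that, with positive probability, (i) holds together with
$$\sum_vP\Big(\bigcup_{k:\,v_k=v}S_v(t,\theta_k)\Big)\le1\tag{4}$$
for all $t\in\mathcal S^N$ and all lists $(v_1,\theta_1),\dots,(v_N,\theta_N)$.

First fix $t$ and a list, and double the widths of the strips $S_v$. Stacking the matrices $G_v(t)$ gives a standard Gaussian matrix $\Gamma$. The left side of (4), for the doubled strips, is the average over $i$ of $\phi(\Gamma z_i)$. Here $\phi$ counts the nodes $v$ at which at least one of the listed strip inequalities holds.

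Suppose that $v$ occurs $N_v$ times in the list. Reveal the $p$-dimensional components of the Gaussian argument of $\phi$ in order of increasing word length. Given the earlier components, each linear form tested at $v$ is normal with standard deviation $\eta^{|v|}$. So $v$ is counted with conditional probability at most $2N_vd^{-3}$, and
$$\mathbb E\exp\phi(Z)\le\prod_v(1+4N_vd^{-3})\le\exp(4Nd^{-3}).$$
By (3) and Markov's inequality, the doubled version of (4) fails with probability at most $2\exp(-d)$, once $d$ is large.

Now restrict $t$ and the $\theta_k$ to $\zeta$-nets of their spheres. The number of choices is at most
$$(3/\zeta)^{N+1}\big(4d(3/\zeta)^p\big)^N\le\exp(CNp\log^2d)\le\exp(d/2),$$
provided that $c_0$ is small. So, with positive probability, (i) holds and the doubled version of (4) holds on the nets. Under (i), rounding $t$ and $\theta$ to the nets changes $\theta^\top F_v(t)z_i$ by at most $4d^2\zeta\le d^{-3}\eta^{|v|}$. This proves the claim.

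Fix such maps and any $t$. Start with all $R_v$ empty. As long as some pair $(v,\theta)$ has $P(S_v(t,\theta)\setminus R_v)>1/N$, add $S_v(t,\theta)$ to $R_v$. By (4), the process stops after fewer than $N$ steps, and $\sum_vP(R_v)\le1$. Since $|\mathcal V|\ge d\ge N$, some $R_v$ is still empty. $\square$

## 3 Depth and FSBP in the best projection (Main results)

Two more lemmas are needed, for sharpness and for the breakdown point. The first says that a random normal mixture is very unlikely to have a nearly perfect center in every planar projection, even though each plane may use its own center.

**Lemma 4.** For each $p\ge2$ there are $c_p>0$ and $K_p$ such that the following holds for all integers $K\ge K_p$. Put $M=K^{p-1}$ and $r=K^{-2}$. Let $Y_1,\dots,Y_M$ be independent standard normal vectors in $\mathbb R^p$, and let
$$\nu=\frac1M\sum_{l=1}^M\mathcal N(Y_l,r^2\mathrm{Id}).$$
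With probability at least $1-\exp(-c_pM/\log^2M)$, the orthogonal projection of $\nu$ onto some two-dimensional subspace has maximal depth at most $1/2-c_pM^{-\alpha}$.

**Proof.** Put $s=p-1$ and $J=K^{s-1}$, so that $M=JK$ and $\sqrt J/M=M^{-\alpha}$. Write $y=(w,y_p)$ with $w\in\mathbb R^s$. For $a=(u,i)$, with $u\in\{1,\dots,K\}^{s-1}$ and $0\le i\le K$, let $\theta_a=(a/K,1)\in\mathbb R^p$. For fixed $u$ these vectors span a plane $E_u$. There are $J$ such planes.

Fix for now points $x_u\in E_u$ with $|x_u|\le1$. Define
$$\ell_a(y)=K\theta_a^\top(y-x_u),\qquad f_a(y)=\mathbf 1\{\ell_a(y)>0\}.$$
A bar will denote convolution with $\mathcal N(0,r^2\mathrm{Id})$. For $\delta>0$, let $\mathcal E$ be the event that
$$\Big|\frac1M\sum_l\bar f_a(Y_l)-\frac12\Big|\le\delta\quad\text{for all }a.\tag{5}$$
It occurs whenever each $x_u$ has depth at least $1/2-\delta$ in the projection of $\nu$ onto $E_u$.

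*(a) Test functions.* For the $M$ indices $a=(u,i)$ with $i\ge1$, put $\xi_a=f_{(u,i)}-f_{(u,i-1)}$. The difference $\ell_{(u,i)}-\ell_{(u,i-1)}=w_s-(x_u)_s$ does not depend on $i$. So $f_{(u,i)}(y)$ is monotone in $i$, and the vector $\xi(y)\in\{0,\pm1\}^M$ has at most $J$ nonzero entries. It is determined by at most $2M$ halfspaces, so it takes at most $C_pM^p$ values.

Fix a smooth, compactly supported probability density $\chi$ on $\{w:w_s>2\}$. Fix a smooth function $\omega$ supported in $(-1,1)$ with $\omega^{(p-1)}(0)=-1$, and let $\psi=\omega^{(p)}$. Then $\int\psi=0$ and $\int_0^1\psi=1$. With $\varphi$ the standard normal density on $\mathbb R^p$, define
$$b_a(y)=\chi(w)\,\psi(\ell_a(y))/\varphi(y).$$
All these functions are supported in a ball of radius $C_p$, so $|b_a|\le C_p$. On the support of $b_a$ we have $\xi_a=\mathbf 1\{\ell_a>0\}$. Integrating first in $y_p$ gives, for a standard normal $Y$,
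$$\mathbb Eb_a(Y)=0,\qquad\mathbb E\,\xi_a(Y)b_a(Y)=1/K.$$
Also $\mathbb E|\bar f_a(Y)-f_a(Y)|\le r$. Hence, for large $K$,
$$\mathbb E\,\bar\xi_a(Y)b_a(Y)\ge1/(2K).\tag{6}$$

For $a\ne a'$, use $(w,\ell_a)$ as coordinates. The volume element is $dw\,d\ell_a/K$, and $\ell_{a'}=\ell_a+(a'-a)^\top w+\text{const}$. Integrating by parts $p$ times in $w$, in the direction of $a'-a$, we get
$$\Big|\int\chi^2\,\psi(\ell_a)\psi(\ell_{a'})\,dy\Big|\le\frac{C_p}K|a-a'|^{-p}.$$
For $a=a'$ the integral is at most $C_p/K$. Since $p>s$, the row sums of these bounds are at most $C_p/K$. As $1/\varphi$ is bounded on the supports, it follows that
$$\mathbb E\big(x^\top b(Y)\big)^2\le C_p|x|^2/K\qquad\text{for all }x\in\mathbb R^M.\tag{7}$$

*(b) The probability of $\mathcal E$.* Let $B=\sum_lb(Y_l)$ and $S=\max_y|\xi(y)^\top B|$. By (7),
$$\mathbb E\|B\|_1\le C_pM\sqrt J.$$
For fixed $y$, the variable $\xi(y)^\top B$ is a sum of independent centered terms bounded by $C_pJ$. By (7), its variance is at most $C_pMJ/K=C_pJ^2$. Bernstein's inequality and a union bound over the values of $\xi$ give
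$$(\mathbb ES^2)^{1/2}\le C_pJ\log M.$$
Since $\bar\xi(y)$ is an average of values of $\xi$, we also have $|\bar\xi(y)^\top B|\le S$ for all $y$.

We may assume that some sample satisfies (5). Let $H$ be the least number of the $Y_l$ that must be replaced to obtain such a sample. After the replacement, each coordinate of $\sum_l\bar\xi(Y_l)$ is at most $2\delta M$ in absolute value. Therefore the original sample satisfies
$$\sum_l\bar\xi(Y_l)^\top B\le2\delta M\|B\|_1+2HS.$$
By independence, $\mathbb Eb(Y)=0$ and (6), the left side has expectation at least $M^2/(2K)=MJ/2$. Thus
$$MJ/2\le C_p\delta M^2\sqrt J+C_pJ\log M\,(\mathbb EH^2)^{1/2}.$$

Take $\delta=c_p\sqrt J/M=c_pM^{-\alpha}$ with $c_p$ small. Then $(\mathbb EH^2)^{1/2}\ge c_pM/\log M$. Changing one $Y_l$ changes $H$ by at most one, so $\operatorname{Var}H\le M$. Hence $\mathbb EH\ge c_pM/\log M$ for large $K$. The bounded differences inequality (McDiarmid, 1989) now gives
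$$\Pr(\mathcal E)=\Pr(H=0)\le\exp\big(-2(\mathbb EH)^2/M\big)\le\exp(-c_pM/\log^2M).\tag{8}$$

*(c) Arbitrary centers.* By the Vapnik–Chervonenkis inequality, outside an event of probability $\exp(-c_pM)$, the empirical mass of every halfspace is within $0.1$ of its normal mass. In that case every halfspace at distance at least one from the origin has $\nu$-mass below $0.35$. So any point of depth above $0.4$ in any of the planes $E_u$ has norm at most one.

Suppose, in addition, that every $E_u$ contains a point of depth above $1/2-\delta/2$. Round these points to $(\delta r/2)$-nets of the unit discs. Each $\bar f_a$ changes by at most $\delta/2$, so (5) holds for the rounded centers. There are at most $\exp(C_pJ\log M)$ choices of rounded centers. Since $J\log M=o(M/\log^2M)$ as $K\to\infty$, a union bound with (8) completes the proof. $\square$

The next lemma relates depth to breakdown. Its first bound is the argument of Donoho and Gasko (1992). The second uses the projection idea of Liu, Zuo and Wang (2016). We include a proof because projected data need not be in general position.

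**Lemma 5.** Let $\mathcal X\subset\mathbb R^p$ be a data set of size $n$, and let $Q$ be a projection onto a space of dimension between $1$ and $p-1$. With $\lambda'=\lambda^*(Q\mathcal X)+1/n$,
$$\frac{\lambda^*(\mathcal X)}{1+\lambda^*(\mathcal X)}\le\varepsilon(T^*,\mathcal X)\le\frac{\lambda'}{1+\lambda'}.$$

**Proof.** In this proof we measure depth by counts. Add $m<n\lambda^*(\mathcal X)$ points. A point outside the convex hull of $\mathcal X$ then has depth at most $m$, while some point has depth at least $n\lambda^*(\mathcal X)$. So the median stays in the hull, which proves the first bound.

Let $k=n\lambda^*(Q\mathcal X)$, and let $u\ne0$ satisfy $Qu=0$. For each $x$ there is a unit vector $\theta\perp u$ such that $\{y:\theta^\top y\le\theta^\top x\}$ contains at most $k$ data points. Take $\gamma>0$ small, and then $\gamma'>0$ much smaller. The open halfspace
$$\{y:(\theta+\gamma'u)^\top y<\theta^\top x+\gamma\}$$
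contains $x$ and the same data points, and it excludes $Ru$ for all large $R$.

Finitely many of these halfspaces cover any given closed ball. Add $k+1$ copies of $Ru$, with $R$ large. Every point of the ball then has depth at most $k$, whereas $Ru$ has depth at least $k+1$. The median is itself a deepest point, so it lies outside the ball. Thus $k+1$ points cause breakdown. $\square$

We now prove the existence theorem.

**Theorem 1.** Let $2\le p\le d$ and $\alpha=p/(2p-2)$. For any data sets $\mathcal X_1,\dots,\mathcal X_q$ in $\mathbb R^d$, there are a projection $\Pi:\mathbb R^d\to\mathbb R^p$ and a point $x\in\mathbb R^p$ such that
$$D(x,\Pi\mathcal X_j)\ge\frac12-Cp^3(\log d)^5\Big(\frac qd\Big)^\alpha,\qquad j=1,\dots,q.$$

**Proof.** We may assume that the right side is positive. Since $\alpha\le1$ and $C$ can be taken large, this ensures that $d\ge d_0$ and that the number $N$ of Lemma 3 satisfies $N\ge2q$.

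*(a) Reductions.* By repeating points, we may give all the data sets the same size $n\ge d+1$.

We may also assume that the pooled points are in general position. Indeed, take perturbations in general position that converge to the given data, with solutions $(\Pi_k,x_k)$ in which $\Pi_k$ has orthonormal rows. Each $x_k$ lies in the convex hull of the projected data, so a subsequence converges to some $(\Pi,x)$. A strict inequality $\theta^\top\Pi X>\theta^\top x$ also holds for the perturbed quantities when $k$ is large. The depth bound therefore passes to the limit.

Index the pooled points $X_i$ by $I=I_1\cup\dots\cup I_q$. Any $d+1$ of the vectors $(X_i,1)\in\mathbb R^{d+1}$ are linearly independent. For such a family, the theorem of Forster (2002) provides an invertible matrix $B$ such that the unit vectors $z_i=B(X_i,1)/|B(X_i,1)|$ satisfy (2). Let $F_v$ be the maps given by Lemma 3.

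*(b) An odd map.* Let $h(x)=2\Phi(x/\zeta)-1$, where $\Phi$ is the standard normal distribution function. For $\theta\in\mathcal S^{p-1}$, put
$$g_{j,v}(t,\theta)=\frac1n\sum_{i\in I_j}h\big(\theta^\top F_v(t)z_i\big).$$
Let $e_{j,v}=g_{j,v}$ at the root, and $e_{j,v}=g_{j,v}-g_{j,v^-}$ elsewhere. Let $\Theta$ be a $\zeta d^{-3}$-net of $\mathcal S^{p-1}$ with $\log|\Theta|\le Cp\log^2d$. With $\mathcal B=\{1,\dots,q\}\times\mathcal V$, we obtain an odd continuous map $e:\mathcal S^N\to\mathbb R^{\mathcal B\times\Theta}$.

We show that $e(t)$ is within $3q/N$ of $5\mathcal K_q$. For a unit vector $\theta$ and a standard normal $Z$, we have $h(\theta^\top y)=\mathbb E\operatorname{sgn}\theta^\top(y+\zeta Z)$. Hence $(h(\theta^\top y))_{\theta\in\Theta}\in\mathcal K$ for every $y$. In particular, each of the $q$ root blocks of $e(t)$ lies in $\mathcal K$.

Let $v$ be any other node, and take the sets $R_v$ that Lemma 3(ii) gives for $t$. Split the sum defining $e_{j,v}(t,\theta)$ into three parts.

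- The indices in $R_{v^-}$ do not depend on $\theta$. They contribute an element of $w_{j,v}\mathcal K$, where $w_{j,v}=2|I_j\cap R_{v^-}|/n\le2$.
- At most $qn/N$ indices lie in $S_{v^-}(t,\theta)\setminus R_{v^-}$. They contribute at most $2q/N$ in absolute value.
- Every other index has $|\theta^\top F_{v^-}(t)z_i|>d^3\eta^{|v|}$. By Lemma 3(i), the two arguments of $h$ then have the same sign and modulus at least $d\zeta$. These indices contribute at most $\exp(-d^2/2)\le1/N$.

Each node has at most two children, so the weights of the blocks other than the roots sum to at most $4q\sum_vP(R_v)\le4q$. The root weights sum to $q$. This proves the assertion.

*(c) Choosing the projection.* Lemma 2, applied to $e/5$, gives a $t$ with
$$\|e(t)\|_\infty\le Cp^2(\log d)^2(q/N)^\alpha.$$
Sum along paths from the root, which have at most $L+1$ nodes. Since $g_{j,v}(t,\cdot)$ is $(2d^2/\zeta)$-Lipschitz, passing from $\Theta$ to the whole sphere costs at most $2/d$. Thus
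$$|g_{j,v}(t,\theta)|\le Cp^2(\log d)^3(q/N)^\alpha\qquad\text{for all }j,\ v\text{ and }\theta\in\mathcal S^{p-1}.$$

For this $t$, choose $v$ with $R_v=\emptyset$, and put $F=F_v(t)$. Every strip $S_v(t,\theta)$ has $P$-mass at most $1/N$. So replacing $h$ by $\operatorname{sgn}$, with $\operatorname{sgn}0=0$, changes $g_{j,v}$ by at most $2q/N$. Inserting the value of $N$, we get
$$\Big|\frac1n\sum_{i\in I_j}\operatorname{sgn}(\theta^\top Fz_i)\Big|\le\delta:=C'p^3(\log d)^5(q/d)^\alpha\tag{9}$$
for all $j$ and $\theta$, where $C'$ is absolute. We take the constant of the theorem to be at least $C'$, so that $\delta<1$.

Define $\Pi$ and $x$ by $FB(X,1)=\Pi X-x$. Each $Fz_i$ is a positive multiple of $\Pi X_i-x$. By (9), $D(x,\Pi\mathcal X_j)\ge(1-\delta)/2$ for every $j$.

It remains to check that $\Pi$ is onto. If $\theta^\top\Pi=0$ for a unit vector $\theta$, then $\theta^\top(\Pi X_i-x)$ does not depend on $i$. A nonzero value contradicts (9). The value zero contradicts $P(S_v(t,\theta))\le1/N<1$. $\square$

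**Remark 3.1.** Every Borel probability measure can be approximated by data sets, uniformly over halfspaces. Theorem 1 therefore holds for arbitrary probability measures, after doubling $C$. The flat $\Pi^{-1}(x)$ has codimension $p$, and every closed halfspace containing it carries at least the stated fraction of each of the $q$ measures.

The exponent in Theorem 1 cannot be increased, even if the data sets are allowed different centers. In fact the obstruction is already visible in a plane.

**Theorem 2.** Let $2\le p\le d$ and $1\le q\le d$. For all sufficiently large $n$ there are data sets $\mathcal X_1,\dots,\mathcal X_q\subset\mathbb R^d$, each of size $n$ and in general position, with the following property. For every projection $\Pi:\mathbb R^d\to\mathbb R^p$ there are an index $j$ and a projection $Q:\mathbb R^p\to\mathbb R^2$ such that
$$\lambda^*(\Pi\mathcal X_j)\le\lambda^*(Q\Pi\mathcal X_j)\le\frac12-c_p\Big(\frac q{d\log^3d}\Big)^\alpha.$$

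**Proof.** The first inequality holds because projection does not decrease depth.

Let $A\ge3$ be a large constant depending only on $p$. Let $K\ge K_p$ be the least integer with $M=K^{p-1}\ge A(d/q)\log^3d$. Then
$$M\le C_pA(d/q)\log^3d,\qquad\log(dM)\le C_p\log A\,\log d.$$
Put $r=K^{-2}$, and let $\delta=c_pM^{-\alpha}$ be the deficit in Lemma 4. Take independent standard normal vectors $Z_{jl}\in\mathbb R^d$, and define
$$\mu_j=\frac1M\sum_{l=1}^M\mathcal N(Z_{jl},r^2\mathrm{Id}),\qquad j=1,\dots,q.$$

Fix $\Pi$ with orthonormal rows. The measures $\Pi\mu_j$ are independent copies of the measure $\nu$ of Lemma 4. Call $\Pi$ *exceptional* if every planar projection of every $\Pi\mu_j$ has maximal depth above $1/2-\delta$. This has probability at most
$$\exp\Big(-\frac{c_pqM}{\log^2M}\Big)\le\exp\Big(-\frac{c_pA}{\log^2A}\,d\log d\Big).$$

Put $R=(2qMd)^{1/2}$. With probability at least $1/2$, all $|Z_{jl}|\le R$. The matrices with orthonormal rows have a $\delta r/(2R)$-net, in the operator norm, of size at most
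$$\big(6R/(\delta r)\big)^{pd}\le\exp(C_p\log A\cdot d\log d).$$
For large $A$, there is therefore an outcome in which all $|Z_{jl}|\le R$ and no member of the net is exceptional.

For a unit vector $\theta$, the mass that $\Pi\mu_j$ gives to $\{y:\theta^\top y\le a\}$ is
$$\frac1M\sum_l\Phi\big((a-\theta^\top\Pi Z_{jl})/r\big).$$
This is $(R/r)$-Lipschitz in $\Pi$. Hence, for every $\Pi$ with orthonormal rows, some planar projection of some $\Pi\mu_j$ has maximal depth at most $1/2-\delta/2$. By affine invariance the same holds for all projections $\Pi$.

Finally, draw $\mathcal X_j$ as a sample of size $n$ from $\mu_j$. It is almost surely in general position. For all large $n$, with positive probability, the mass of every halfspace under each $\mathcal X_j$ is within $\delta/4$ of its mass under $\mu_j$. This leaves a deficit of at least $\delta/4$, as required. $\square$

**Remark 3.2.** For $p=2$ and $q=1$, Theorem 2 shows that the deficit $1/(4d-2)$ of Bukh, Matoušek and Nivasch (2010) is optimal up to a factor $C\log^3d$. Their suggested depth $(k+1)/(k+d+1)$ for flats of dimension $k=d-p$ corresponds to the deficit $(p-1)/(4d-2p+2)$. Since $\alpha<1$ for $p\ge3$, that formula fails for each fixed $p\ge3$ and all large $d$. Theorems 1 and 2 identify the exponent that replaces it.

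We now return to robustness. Define
$$\Delta_p(d)=\sup_{\mathcal X}\Big\{\frac13-\max_\Pi\varepsilon(T^*,\Pi\mathcal X)\Big\},$$
where $\mathcal X$ ranges over data sets in $\mathbb R^d$ and $\Pi$ over projections onto $\mathbb R^p$. The projection is chosen from $\mathcal X$ and is held fixed under contamination.

**Theorem 3.** For $3\le p\le d$,
$$c_p\,(d\log^3d)^{-\alpha}\le\Delta_p(d)\le Cp^3(\log d)^5\,d^{-\alpha}.$$
The same bounds hold if $\mathcal X$ is required to be in general position. In particular, for fixed $p\ge3$,
$$\lim_{d\to\infty}\frac{\log\Delta_p(d)}{\log d}=-\frac p{2p-2}.$$

**Proof.** The function $\lambda/(1+\lambda)$ is increasing. At $\lambda=1/2-\delta$, with $0\le\delta\le1/2$,
$$\frac13-\frac\lambda{1+\lambda}=\frac{4\delta}{9-6\delta}\in\Big[\frac{4\delta}9,\frac{2\delta}3\Big].$$
The upper bound follows from Theorem 1 with $q=1$ and the first inequality of Lemma 5.

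For the lower bound, take the data set of Theorem 2 with $q=1$, and with $n$ so large that $1/n$ is at most half the deficit there. Since $p\ge3$, the second inequality of Lemma 5 applies to $\Pi\mathcal X$ and the planar projection $Q$. $\square$

**Remark 3.3.** The restriction $p\ge3$ is needed. Planar data in general position always have FSBP at least $1/3$ (Liu, Zuo and Wang, 2016), because their one-dimensional projections have maximal depth at least $1/2$. As the FSBP in $\mathbb R^p$ is expressed through projections of dimension $p-1$, one might expect the depth exponent for dimension $p-1$ to appear in Theorem 3. It is the exponent for dimension $p$ that appears, because all these projections have to be deep at the same time.

## 4 Concluding remarks

Every high-dimensional data set has a low-dimensional linear image in which Tukey's median is almost as deep, and almost as hard to break down, as under exact symmetry. We determined the worst-case deficit up to a power of $\log d$. For depth this covers each fixed target dimension $p\ge2$ and any $q\le d$ data sets. For the FSBP it covers each fixed $p\ge3$. Apart from the logarithms, the deficit is the normalized halfspace discrepancy of $d/q$ points in dimension $p-1$.

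Three questions remain. We do not know whether a logarithmic factor is really present when $p\ge3$. The proof of Theorem 1 is topological and gives no efficient way of finding the projection. Finally, Theorem 3 concerns a projection chosen from clean data, and a procedure that chooses it after contamination would need a separate analysis.
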